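# Non-inferiority on All Endpoints Validates Step-up Tests of Superiority under Arbitrary Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A trial with several endpoints is often required to show non-inferiority on all of them and superiority on some. The step-up procedures of Hochberg and Hommel are natural tests for the superiority part, but they can exceed their level when endpoints are negatively correlated. We prove that the non-inferiority requirement repairs this defect. For normal or multivariate $t$ statistics, unadjusted non-inferiority tests followed by Hochberg's procedure strongly control the familywise error rate whenever the standardized margins are at most twice the unadjusted critical value. This holds for every number of endpoints, every correlation matrix and every level $\alpha<1/2$. The factor two cannot be increased. For wider margins it suffices to withhold superiority claims when some endpoint is significant in the wrong direction. We also prove that the one-sided Simes test has level $\alpha$ under arbitrary correlation, in any dimension, once all statistics are required to exceed an explicit nonpositive constant. For normal statistics the constant is optimal to first order as $\alpha\to0$. These inequalities extend the trimmed Simes test beyond two hypotheses, and they give correlation-free tests of superiority on at least $p$ of $m$ endpoints.

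## 1 Introduction

The benefit of a treatment is rarely described by one measurement. An asthma trial records lung function, symptoms and rescue medication, and a pain trial records both pain and the use of analgesics. A common criterion of success is that the treatment be no worse than the control, up to a margin, on every endpoint, and better on at least one. The correlations among the endpoints are unknown when the analysis is planned. Even their signs may be in doubt, particularly when efficacy and safety are assessed together.

Bloch et al. (2001) and Perlman and Wu (2004) combine marginal non-inferiority tests with a multivariate test of superiority. Tamhane and Logan (2004) observe that the non-inferiority requirement makes the superiority test conservative, and they sharpen its critical value by the bootstrap. Logan and Tamhane (2008) extend this to claims on individual endpoints. Chen et al. (2023) derive a common adjusted level for all the marginal tests, and they list superiority on several endpoints as a problem for further work. These sharpened critical values depend on estimated correlations and on the margins. Röhmel et al. (2006) object to the dependence on the margins. For two endpoints they propose following the non-inferiority tests with a standard procedure, such as that of Hochberg (1988).

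Hochberg's procedure and its improvement by Hommel (1988) use no correlation estimate, but both rest on the inequality of Simes (1986). For one-sided normal or multivariate $t$ statistics, that inequality holds when all correlations are nonnegative (Sarkar, 1998; Benjamini and Yekutieli, 2001; Block et al., 2013). It fails for two negatively correlated normal statistics (Samuel-Cahn, 1996), and regulatory guidance is accordingly cautious about Hochberg's procedure (FDA, 2022).

Recent work bounds the failure. Lyu and Wang (2026) obtain the size bound $\alpha+\alpha^2/2+O(\alpha^3)$ when all correlations are nonpositive, and $\alpha\{1+o(1)\}$ for arbitrary correlations in fixed dimension. Wei (2026) proves the bound $2e\alpha$ for all correlations and dimensions. Zhang (2026) proves exact inequalities for two-sided tests in several regimes.

The closest earlier result is due to Brannath et al. (2009). They show that the Simes test of *two* one-sided hypotheses has level $\alpha$ under any correlation if it is *trimmed*, that is, not allowed to reject when a $p$-value exceeds $1-\alpha/2$. Ristl et al. (2016) refine the trimming and give a different correlation-free test for three endpoints. We know of no trimmed Simes or Hochberg inequality for a general number of endpoints.

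In this paper we prove such inequalities. They apply to the present problem because non-inferiority testing already trims the superiority statistics: a trial with a very negative statistic never reaches the superiority stage. We show that the probability removed in this way covers all the excess that negative correlations can cause. At $\alpha=0.025$ and with normal statistics, Hochberg's procedure needs no modification if each margin is at most $3.92$ standard errors. With zero superiority margins, this includes every design in which each non-inferiority test has power at most 97.5% when the treatments are equal.

Section 2 gives the model and notation. Section 3 states the inequalities and shows how sharp they are. Section 4 derives the testing procedure, Section 5 applies it to two examples, and Section 6 discusses its scope. Proofs are in the Appendix.

## 2 Preliminaries and Notations

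Let $\theta_k$ be the treatment effect on endpoint $k=1,\dots,m$, with estimate $\hat\theta_k$ and standard error $\mathrm{se}_k$. Given margins $\epsilon_k,\eta_k\ge0$, the null hypotheses are
$$H_{0k}^{S}:\theta_k\le\epsilon_k,\qquad H_{0k}^{NI}:\theta_k\le-\eta_k .$$
Their test statistics are
$$T_k^S=\frac{\hat\theta_k-\epsilon_k}{\mathrm{se}_k},\qquad T_k^{NI}=T_k^S+c_k,\qquad\text{where } c_k=\frac{\epsilon_k+\eta_k}{\mathrm{se}_k}.$$

As in Chen et al. (2023), the centered statistics $T_k=(\hat\theta_k-\theta_k)/\mathrm{se}_k$ are taken to have an $m$-variate $t$ distribution with $d$ degrees of freedom. By this we mean
$$\mathbf T=\mathbf Z/S,\qquad \mathbf Z\sim N_m(0,\Gamma),\qquad dS^2\sim\chi^2_d, \tag{1}$$
with $S$ independent of $\mathbf Z$. The correlation matrix $\Gamma$ is arbitrary and may be singular. The normal case is $d=\infty$, $S=1$. Model (1) is exact when the variances are known, or known up to a common factor. Separately estimated variances are treated at the end of Section 4.

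Let $\bar F$ be the upper tail function of $t_d$ and let $t_u=\bar F^{-1}(u)$. In the normal case write $\bar\Phi=1-\Phi$ and $z_u$. Put $P_k=\bar F(T_k)$, with order statistics $P_{(1)}\le\dots\le P_{(m)}$. Throughout, $0<\alpha<1/2$.

A step-up test is defined by constants
$$\alpha/m=\alpha_1\le\dots\le\alpha_m=\alpha,\qquad \alpha_i\le i\alpha/m. \tag{2}$$
Its number of rejections is $R=\max\{i:P_{(i)}<\alpha_i\}$, with $R=0$ if there is no such $i$. The Simes constants are $\alpha_i=i\alpha/m$, and the Hochberg constants are $\alpha_i=\alpha/(m-i+1)$. Hochberg's procedure rejects the hypotheses with the $R$ smallest $p$-values. Hommel's procedure rejects a hypothesis if the Simes test gives $R\ge1$ on every subset containing it.

The Type I error probability of the test trimmed at $-g$ is
$$\gamma(g)=\Pr\Big\{R\ge1,\ \min_{1\le k\le m}T_k>-g\Big\}. \tag{3}$$
A larger $g$ means less trimming.

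## 3 Trimmed Step-up Tests

### 3.1 Type I error probability

The first result says that positive correlations can be replaced by positive observed statistics.

**Theorem 1.** *For the Simes constants, and for every $m$, $d$, $\Gamma$ and $\alpha$, we have $\gamma(0)\le\alpha$.*

The proof is geometric. On the event that all statistics are positive, each $T_k$ is bounded above by another $t_d$ variable that has a nonnegative regression coefficient for every endpoint. This variable is obtained by projection onto a cone.

Trimming at zero is costly when some endpoint is expected only to be non-inferior. The main inequality trims only when a statistic is significant in the wrong direction.

**Theorem 2.** *Let $m\ge2$. For constants satisfying (2), define*
$$\kappa=\frac m\alpha\sum_{i=2}^{m-1}\frac{\alpha_i-\alpha_{i-1}}{i},\qquad \omega=\frac{\alpha_m-\alpha_{m-1}}{\alpha}.$$
*If $\kappa+\omega/2\le1$, then*
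$$\gamma(t_\alpha)\le\alpha\quad\text{for every } d \text{ and }\Gamma. \tag{4}$$
*The condition holds for the Hochberg constants for every $m$, and for the Simes constants for $m\le4$.*

For $m=1$, (4) is trivial. Both theorems hold with equality when all correlations equal one.

### 3.2 Trimming constant $g$

For normal statistics, the Simes test also needs much less trimming than Theorem 1 imposes. For $n\ge4$ let
$$h_n=\sum_{i=1}^n\frac1i,\qquad f_n=\min\{(n-1)\alpha,\ 1/h_n\},$$
and define
$$g_n=z_\alpha-z_{f_n}+z_{(h_n-1)f_n},\qquad g_*=z_\alpha-2z_{1/(z_\alpha+3)}. \tag{5}$$

**Theorem 3.** *Let $d=\infty$ and use the Simes constants. For every $\Gamma$:*

*(i) $\gamma(g_n)\le\alpha$ whenever $n\ge\max(m,4)$;*

*(ii) if $\alpha\le0.15$, then $\gamma(g_*)\le\alpha$ for every $m$.*

As $\alpha\to0$, we have $g_n=z_\alpha-o(1)$ for fixed $n$, and $g_*=z_\alpha-O(\sqrt{\log z_\alpha})$. The next result shows that little more is possible.

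**Theorem 4.** *Let $d=\infty$ and $m=2$, so that the Simes and Hochberg constants coincide, and let the correlation be $-1/z_\alpha^2$. For each $\zeta>0$, we have $\gamma(z_\alpha+\zeta)>\alpha$ for all sufficiently small $\alpha$.*

Table 1 evaluates the constants. A successful non-inferiority test implies $T_k^S>-g$ whenever $c_k\le z_\alpha+g$. The last column gives the power of that test at $\theta_k=\epsilon_k$ when $c_k=z_\alpha+g$.

Table 1: Valid trimming constants for normal statistics at $\alpha=0.025$

| Constants | Endpoints | $g$ | Margin $z_\alpha+g$ | Power $\Phi(g)$ |
|---|---|---|---|---|
| Hochberg | any $m$ | 1.96 | 3.92 | 0.975 |
| Simes | $m\le4$ | 1.96 | 3.92 | 0.975 |
| Simes | $m=5$ | 1.81 | 3.77 | 0.96 |
| Simes | $m=6$ | 1.72 | 3.68 | 0.96 |
| Simes | $m=10$ | 1.37 | 3.33 | 0.91 |
| Simes | $m=20$ | 0.78 | 2.74 | 0.78 |
| Simes | any $m$ | 0.28 | 2.24 | 0.61 |

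## 4 Superiority on Individual Endpoints and on $p$ of $m$ Endpoints

Choose Hochberg's or Hommel's procedure in advance. For Hochberg's procedure take $g=t_\alpha$. For Hommel's procedure take any $g$ that Theorems 1–3 provide for the Simes constants with $m$ endpoints. Then proceed as follows.

1. If $T_k^{NI}>t_\alpha$ for all $k$, declare non-inferiority on all endpoints. Otherwise stop with no claim.
2. If $T_k^S\le-g$ for some $k$, stop with no superiority claim.
3. Apply the chosen procedure at level $\alpha$ to the $p$-values $\bar F(T_k^S)$, and declare superiority on the rejected endpoints.
4. For each $p=1,\dots,m$, declare superiority on at least $p$ endpoints if the corresponding step-up test rejects when applied to the $m-p+1$ largest of these $p$-values alone.

With the Simes constants, Step 4 is the partial conjunction test of Benjamini and Heller (2008).

**Theorem 5.** *Under (1), for every $m$, $\Gamma$, $\boldsymbol\theta$ and choice of margins, the probability that Steps 1–4 make any false declaration is at most $\alpha$. Step 2 is redundant whenever $\max_kc_k\le t_\alpha+g$. For Hochberg's procedure this condition is*
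$$\max_k c_k\le 2t_\alpha. \tag{6}$$
*Conversely, let $d=\infty$, $\zeta>0$ and $c_k=2z_\alpha+\zeta$ for all $k$. For all sufficiently small $\alpha$ and every $m\ge2$, either procedure with Step 2 omitted has familywise error rate above $\alpha$ for some $\Gamma$ and $\boldsymbol\theta$.*

Thus, for normal statistics, the largest margin at which non-inferiority testing alone validates Hochberg's procedure is $2z_\alpha+o(1)$, uniformly in $m\ge2$. Under (6), the procedure makes every claim that a Bonferroni or Holm test of superiority would make after Step 1. The superiority critical values do not depend on the non-inferiority margins, as Röhmel et al. (2006) require.

When each endpoint has its own variance estimate, (1) holds only in the limit. The proof of Theorem 5 bounds the error by the probability of an event in $\mathbf T$ whose boundary lies in finitely many hyperplanes $\{T_k=\text{constant}\}$. These have probability zero under every $N_m(0,\Gamma)$. Hence, for fixed $m$, the limiting error rate is at most $\alpha$ whenever $\mathbf T$ converges in law to some $N_m(0,\Gamma)$ and the critical values converge to their normal counterparts. This also covers the usual large-sample statistics for binary and time-to-event endpoints.

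## 5 Examples

We use the statistics reported by Chen et al. (2023), with Hochberg's procedure at $\alpha=0.025$. The variances are estimated separately in both examples, so the large-sample guarantee is the one that applies.

### 5.1 Example 1

In the trial of Röhmel et al. (2006), the superiority statistics are $2.54$ and $0.77$, the standardized margins are $1.24$ and $2.14$, and $t_\alpha=1.96$. Both non-inferiority tests succeed and (6) holds. Since $2.54>t_{\alpha/2}=2.25$, the treatment is declared superior on the first endpoint. This agrees with the earlier analyses and uses no correlation estimate.

### 5.2 Example 2

The asthma trial has four endpoints, with superiority statistics $3.00$, $2.25$, $2.77$ and $2.14$ on 67 degrees of freedom. Margins of $0.2$ standard deviations give $c_k=0.83$, and $t_\alpha=2.00$. Non-inferiority is established and (6) holds. All four statistics exceed $t_\alpha$, so the treatment is declared superior on all four endpoints. Holm's procedure and the adjusted level of Chen et al. (2023) each give two. The analysis could have been specified in the protocol without any assumption on the six correlations.

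## 6 Discussions and Conclusions

The validity of one-sided step-up tests has been tied to an assumption about unknown correlations. For Hochberg's procedure, that assumption can be replaced by a condition on the observed data: no endpoint is significant in the wrong direction. A trial that establishes non-inferiority on all endpoints, with margins satisfying (6), has already met this condition. Theorems 1–3 also apply to trials with no non-inferiority hypotheses, provided the trimming is imposed explicitly.

The results have three limits. We have not determined whether the Simes constants satisfy (4) for $m\ge5$; Theorems 1 and 3 give smaller values of $g$ there. The finite-sample statements concern model (1), and only the asymptotic statement is proved for separately studentized endpoints. Finally, we do not claim uniformly greater power than methods that estimate $\Gamma$, which can use a smaller critical value for the largest statistic.

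## A Appendix

We use the following standard facts. The functions $\Phi$ and $\bar\Phi$ are log-concave. The normal hazard $\psi=\phi/\bar\Phi$ satisfies $0<\psi'<1$ and $\psi(0)<0.8$.

### A.1 Three lemmas

When $R\ge1$, exactly $R$ of the $p$-values are below $\alpha_R$. Setting $\alpha_0=0$ and $0/0=0$, we get
$$\gamma(g)=\sum_{k=1}^m\gamma_k,\qquad \gamma_k=E\left[1\{\min_jT_j>-g\}\,\frac{1\{P_k<\alpha_R\}}{R}\right]. \tag{7}$$
For Theorems 1–3 we show that $\gamma_k\le\alpha/m$ for each $k$. This decomposition and Lemma 1 are standard in the positive dependence theory (Benjamini and Yekutieli, 2001; Blanchard and Roquain, 2008).

**Lemma 1.** *Let $R(\cdot):(0,\alpha)\to\{0,\dots,m\}$ be nonincreasing, and let $U=\{u:u<\alpha_{R(u)}\}$. If $U$ is nonempty and $i=\min_U R$, then $U\subset(0,\alpha_i)$. In all cases $\int_U du/R(u)\le\alpha/m$.*

*Proof.* Choose $u_0\in U$ with $R(u_0)=i$. Then $u_0<\alpha_i$. Any larger $u\in U$ also has $R(u)=i$, so $u<\alpha_i$. The integral is therefore at most $\alpha_i/i\le\alpha/m$. □

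Write $T_j=\langle a_j,X\rangle$, where $a_1,\dots,a_m$ are unit vectors with Gram matrix $\Gamma$, $X=G/S$, and $G\sim N_m(0,I)$. Put $r(\tau)=(1+\tau^2/d)^{1/2}$, with $r\equiv1$ if $d=\infty$.

**Lemma 2.** *Let $e$ be a unit vector, $\tau=\langle e,X\rangle$ and $\rho_j=\langle e,a_j\rangle$. Then $\tau\sim t_d$ and*
$$T_j=T_j(\tau)=\rho_j\tau+r(\tau)W_j,\qquad W_j=(1-\rho_j^2)^{1/2}\,\xi_j/S'. \tag{8}$$
*Here $\xi$ is jointly normal with standard normal margins, $S'>0$, and $\tau$, $\xi$, $S'$ are independent. If $d=\infty$, then $S'=1$. For fixed $W$ and $\rho_j\ge0$, the function $\max\{T_j(\tau),0\}$ is nondecreasing on $\tau\ge0$.*

*Proof.* Decompose $G$ along $e$ and its orthogonal complement, and put
$$S'=Sr(\tau)=\big(S^2+\langle e,G\rangle^2/d\big)^{1/2}.$$
This gives (8). For finite $d$, represent $dS^2$ as a sum of $d$ squared standard normal variables, and adjoin $\langle e,G\rangle$ to these variables. Then $S'$ is a function of the length of the resulting normal vector and $\tau$ is a function of its direction. They are therefore independent of each other and of the part of $G$ orthogonal to $e$.

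Finally, $T_j(\tau)=r(\tau)\{\rho_j\tau/r(\tau)+W_j\}$, and both $r(\tau)$ and $\tau/r(\tau)$ are nondecreasing on $\tau\geq0$. □

The third lemma uses a conditioning argument familiar from anti-concentration bounds for Gaussian maxima (Chernozhukov et al., 2015).

**Lemma 3.** *Let $\xi$ be jointly normal with standard normal margins, let $b_j\ge x\ge0$ for all $j$, and let $\lambda\ge0$. Then*
$$\Pr\{0<\min_j(\xi_j-b_j)\le\lambda\}\le\tfrac12\bar\Phi(x-\lambda).$$

*Proof.* Let $Y=\min_j(\xi_j-b_j)$, and let $E_j$ be the event that $j$ is the first index attaining the minimum. Given the residuals from regression on $\xi_j$, each difference $\xi_l-\xi_j$ is nonincreasing in $\xi_j$. Hence $\Pr(E_j\mid\xi_j)$ is nonincreasing in $\xi_j$, and
$$\Pr(E_j,\ \xi_j\le b_j)\ge\frac{\Phi(b_j)}{\Phi(b_j+\lambda)}\Pr(E_j,\ \xi_j\le b_j+\lambda).$$
By log-concavity the ratio is at least $\Phi(x)/\Phi(x+\lambda)$. Summing over $j$ gives $\Pr(Y\le0)\ge\Pr(Y\le\lambda)\,\Phi(x)/\Phi(x+\lambda)$.

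Put $\beta=\bar\Phi(x)$ and $\Delta=\Phi(x+\lambda)-\Phi(x)$. It follows that $\Pr(0<Y\le\lambda)\le\Delta/(1-\beta+\Delta)$. Since $\Delta\le\beta\le1/2$,
$$(1-\beta+\Delta)(\beta+\Delta)=\beta(1-\beta)+\Delta+\Delta^2\ge2\Delta .$$
Thus $\Pr(0<Y\le\lambda)\le(\beta+\Delta)/2$. Finally $\beta+\Delta\le\bar\Phi(x-\lambda)$, because $(x-\lambda,x)$ has at least as much normal mass as $(x,x+\lambda)$. □

### A.2 Proof of Theorem 1

Let $C=\{x:\langle a_j,x\rangle\ge0\text{ for all }j\}$, a closed convex cone. Fix $k$ and let $v$ be the point of $C$ nearest to $a_k$. Projection onto a closed convex cone satisfies
$$\|v\|\le1,\qquad\langle a_k-v,x\rangle\le0\quad\text{for all }x\in C.$$
If $v=0$, then $T_k\le0$ whenever $X\in C$, and $\gamma_k=0$.

Otherwise put $e=v/\|v\|$. On the event $\min_jT_j>0$ we have $X\in C$, and so
$$0<T_k\le\langle v,X\rangle\le\langle e,X\rangle .$$
The uniform variable $\tilde P=\bar F(\langle e,X\rangle)$ is therefore at most $P_k$ on this event. Hence
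$$\gamma_k\le E\big[1\{\tilde P<\alpha_R\}/R\big].$$

Since $e\in C$, all the $\rho_j$ in Lemma 2 are nonnegative. All critical values are positive, so $R$ is a nondecreasing function of the positive parts of the $T_j$. Given $W$, it is thus a nonincreasing function of $\tilde P\in(0,\alpha)$. As $\tilde P$ is independent of $W$, Lemma 1 gives $\gamma_k\le\alpha/m$. □

### A.3 Proof of Theorem 2

*Set-up.* Write $t=t_\alpha$. The following set-up applies to any $0<g\le t$ and is used again in A.4.

Fix $k$, apply Lemma 2 with $e=a_k$, and let $N=\{j:\rho_j<0\}$. (Wei (2026) also separates coordinates by the sign of their correlation with a fixed one, in proving an asymptotic bound.) For $j\in N$ put $\delta_j=-\rho_j$ and $\sigma_j=(1-\delta_j^2)^{1/2}$.

If $N$ is empty, Lemmas 1 and 2 give $\gamma_k\le\alpha/m$. If some $\delta_j=1$, then $T_k>t$ forces $T_j<-g$, and $\gamma_k=0$. We exclude both cases.

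For fixed $W$ and $u\in(0,\alpha)$, let $R(u)$ be the value of $R$ when $T_k=t_u$, and let
$$J(u)=1\{T_j(t_u)>-g\text{ for all }j\in N\}.$$
Then $\gamma_k\le(\alpha/m)EL$, where
$$L=\frac m\alpha\int_0^\alpha J(u)\,\frac{1\{u<\alpha_{R(u)}\}}{R(u)}\,du. \tag{9}$$
We must show that $EL\le1$. For $u\in[\alpha_{i-1},\alpha_i)$ the integrand vanishes unless $R(u)\ge i$, so it is at most $1/i$.

Now take $g=t$. Let $L'$ be the contribution to (9) from $[\alpha_1,\alpha)$. For $q<\alpha_1$ we have $R(q)\ge1$ and $q<\alpha_{R(q)}$. Hence $L$ is the average over $q\in(0,\alpha_1)$ of
$$V=J(q)/R(q)+L'.$$
It suffices to prove $EV\le1$ for each fixed $q$. Put $\tau=t_q>t$ and define four events in $W$:
$$A=\Big\{\max_{j\in N}W_j>t/r(t)\Big\},\qquad B_0=\Big\{\min_{j\in N}W_j<-t/r(t)\Big\},\qquad B=\{J(q)=0\},$$
$$D=\bigcap_{j\in N}\{r(\tau)W_j>t+\delta_jt\}\ \setminus\ \bigcap_{j\in N}\{r(\tau)W_j>t+\delta_j\tau\}.$$

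*Step 1: three observations.*

(a) On $B_0$, some $j\in N$ has $T_j(\tau')<-t$ for all $\tau'\ge t$. Hence $B_0\subset B$, and $V=0$ on $B_0$.

(b) Off $A$, we have $V\le1$. To see this, let $j\in N$. If $W_j\le0$, then $T_j(\cdot)$ is negative on $[t,\infty)$. If $W_j>0$, it is convex and $T_j(t)<t$. In both cases $\max\{T_j(\cdot),t\}$ is nondecreasing on $[t,\infty)$. By Lemma 2 the same holds for $j\notin N$. Therefore $R(u)$ is nonincreasing. With $U$ and $i$ as in Lemma 1, we have $q\in U$ and
$$V\le\frac1i+\frac m\alpha\cdot\frac{\alpha_i-\alpha_1}{i}=\frac{m\alpha_i}{i\alpha}\le1 .$$

(c) Always $L'\le\kappa+\omega$, and if $R(q)<m$ then $L'\le\kappa+\omega1_D$. The first bound follows from the bound $1/i$ on the integrand. The term $\omega$ is needed only if $R(u)=m$ for some $u\in[\alpha_1,\alpha)$. In that case $\tau'=t_u\in(t,\tau)$, and $T_j(\tau')>t$ for all $j$. For $j\notin N$, Lemma 2 gives $T_j(\tau)>t$. For $j\in N$ we have $W_j>0$ and
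$$r(\tau)W_j\ge r(\tau')W_j>t+\delta_jt.$$
If also $R(q)<m$, some $j\in N$ must have $T_j(\tau)\le t$, and so $D$ occurs.

*Step 2: a pointwise bound.* We claim that
$$V\le1-(1-\kappa)1_B+\kappa(1_A-1_{B_0})+\omega1_D. \tag{10}$$
There are four cases.

- On $B_0$, we have $V=0$ and the right side is nonnegative.
- On $B\setminus B_0$, we have $J(q)=0$ and $R(q)<m$. By (c), $V\le\kappa+\omega1_D$.
- Off $A\cup B$, observation (b) gives $V\le1$.
- On $A\setminus B$, if $R(q)<m$ then $V\le1+\kappa+\omega1_D$. If $R(q)=m$ then $V\le1/m+\kappa+\omega\le1+\kappa$, since $\omega\le1-1/m$.

This proves (10). Since $W$ and $-W$ have the same law, $\Pr(A)=\Pr(B_0)$. Point symmetry is also the tool of Brannath et al. (2009) for $m=2$. Taking expectations in (10),
$$EV\le1-(1-\kappa)\Pr(B)+\omega\Pr(D). \tag{11}$$

*Step 3: comparison of $D$ and $B$.* Condition on $S'$ and put $s=S'/r(\tau)$, so that $r(\tau)W_j=\sigma_j\xi_j/s$. Let
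$$x=st,\qquad b_j=x\,\frac{1+\delta_j}{\sigma_j}\ge x,\qquad\lambda=\max_{j\in N}\frac{s\delta_j(\tau-t)}{\sigma_j}.$$
Then $D\subset\{0<\min_{j\in N}(\xi_j-b_j)\le\lambda\}$. If $l$ attains the maximum defining $\lambda$, then
$$B\supset\{T_l(\tau)\le-t\}=\Big\{\xi_l\le\lambda-x\,\frac{1-\delta_l}{\sigma_l}\Big\}\supset\{\xi_l\le\lambda-x\},$$
because $1-\delta_l\le\sigma_l$. Lemma 3 gives $\Pr(D\mid S')\le\Pr(B\mid S')/2$. By (11),
$$EV\le1-(1-\kappa-\omega/2)\Pr(B)\le1 ,$$
which proves (4).

*Step 4: the constants.* For the Simes constants, $\kappa+\omega/2$ equals $1/4$, $2/3$ and $23/24$ for $m=2,3,4$.

For the Hochberg constants, $\omega=1/2$. Substituting $l=m-i+1$ and writing $h_n=\sum_{i\le n}1/i$,
$$\kappa=\sum_{l=2}^{m-1}\frac1{l(l+1)}\Big(1+\frac{l-1}{m+1-l}\Big)\le\frac12-\frac1m+\sum_{l=2}^{m-1}\frac1{l(m+1-l)}\le\frac12+\frac{2h_{m-1}-3}{m+1}.$$
The sequence $8h_n-n$ is largest at $n=7$ and $n=8$, where it is less than $14$. The last fraction is therefore at most $1/4$, and $\kappa\le3/4$ for every $m$. □

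### A.4 Proof of Theorem 3

Write $z=z_\alpha$, and let $g$ be $g_n$ or $g_*$. Both are less than $z$. If $g\le0$, Theorem 1 applies, so assume $g>0$ and use (9). Here $T_j(\tau)=W_j-\delta_j\tau\le W_j$ for $j\in N$ and $\tau\ge z$.

Let
$$M=\max_{j\in N}W_j,\qquad M'=\max_{j\in N}(-W_j),\qquad Q(x)=\Pr(M>x)=\Pr(M'>x).$$
If $M'>g$, then $L=0$. If $M\le z$, no coordinate in $N$ affects $R(u)$, so $L\le1$ by Lemmas 1 and 2.

The Gaussian isoperimetric inequality (Sudakov and Tsirelson, 1974; Borell, 1975) states that the $y$-neighborhood of a Borel set of standard Gaussian measure $\Phi(x)$ has measure at least $\Phi(x+y)$. The variable $M$ is a 1-Lipschitz function of $G$, and $0<Q(g)<1$. Defining $v$ by $Q(g)=\Phi(v)$ and applying the inequality to $\{M\le g\}$, we obtain
$$Q(g+y)\le\Phi(v-y),\qquad y\ge0. \tag{12}$$

*(i)* The bound $1/i$ on the integrand gives $L\le h_m\le h_n$. Put $f=Q(z)$. Then
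$$EL\le1-Q(g)+(h_n-1)\min\{f,\,1-Q(g)\}. \tag{13}$$
Let $\Delta=z-g$, so that $\bar\Phi(z_{f_n}-\Delta)=(h_n-1)f_n$ by (5). By (12), $Q(g)\ge\bar\Phi(z_f-\Delta)$.

If $f\le f_n$, log-concavity gives
$$\frac{Q(g)}f\ge\frac{\bar\Phi(z_f-\Delta)}{\bar\Phi(z_f)}\ge\frac{\bar\Phi(z_{f_n}-\Delta)}{\bar\Phi(z_{f_n})}=h_n-1.$$
If $f>f_n$, then $f_n=1/h_n$, because $f\le(n-1)\alpha$ by the union bound. In this case $Q(g)\ge(h_n-1)/h_n$, that is, $Q(g)\ge(h_n-1)\{1-Q(g)\}$. In both cases the right side of (13) is at most one.

*(ii)* Suppose $M>z$, and put $\pi=\bar\Phi(M)<\alpha$. The $p$-values in $N$ exceed $\pi$ for every $u$. Let $R^+(u)$ be the number of rejections when those $p$-values are replaced by one. This is nonincreasing in $u$.

Where $\alpha_{R(u)}\le\pi$, no coordinate in $N$ is rejected, so $R(u)=R^+(u)$. By Lemma 1, these $u$ contribute at most one to $L$. Since $\alpha_R=R\alpha/m$, the remaining $u$ contribute at most
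$$\int_0^\alpha\frac{du}{\max(u,\pi)}=1+\log\frac\alpha\pi=1+\int_z^M\psi(x)\,dx .$$

Put $K=z+3$ and $b=z_{1/K}$, so that $z=g+2b$. Using $\Pr(M'\le g,\,M>x)\le\min\{1-Q(g),Q(x)\}$ and (12), we get $EL\le\bar\Phi(v)+\Xi(v)$, where
$$\Xi(v)=\min\{\bar\Phi(v),\bar\Phi(2b-v)\}+\int_0^\infty\min\{\bar\Phi(v),\bar\Phi(2b-v+y)\}\,\psi(z+y)\,dy .$$
It remains to show that $\Xi(v)\le\Phi(v)$ for all $v$.

For $v=b-w$ with $w\ge0$, log-concavity gives
$$\frac{\bar\Phi(b+y+w)}{\bar\Phi(b+y)}\le\frac{\bar\Phi(-b+w)}{\bar\Phi(-b)}=\frac{\Phi(v)}{\Phi(b)},\qquad y\ge0.$$
Hence $\Xi(v)/\Phi(v)\le\Xi(b)/\Phi(b)$. It is thus enough to treat $v=b+w$ with $w\ge0$.

Since $\alpha\le0.15$, we have $K>4$ and $b>z_{1/4}=0.674\ldots$, where $\psi(z_{1/4})=1.271\ldots$. The quantities
$$\int_0^\infty\frac{\bar\Phi(v+y)}{\bar\Phi(v)}dy=\psi(v)-v,\qquad\int_0^\infty y\,\frac{\bar\Phi(v+y)}{\bar\Phi(v)}dy=\frac{1-v\{\psi(v)-v\}}2$$
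decrease in $v$ by log-concavity. Evaluating them at $z_{1/4}$ shows that they are at most $0.6$ and $0.3$, respectively. Also $\bar\Phi(v)\le e^{-1.25w}/K$ and $\psi(z+y)\le\psi(z)+y$. Splitting the integral in $\Xi$ at $y=2w$ yields
$$\bar\Phi(v)+\Xi(v)\le\frac{e^{-1.25w}}K\big\{2.3+1.2w+2w^2+\psi(z)(0.6+2w)\big\}.$$

The exponential series up to its cubic term shows that $2.3+1.2w+2w^2\le2.3e^{1.25w}$. The function $(0.6+2w)e^{-1.25w}$ is largest at $w=1/2$, where it is less than $0.86$. Since $\psi(z)\le z+0.8$,
$$\bar\Phi(v)+\Xi(v)\le\frac{2.3+0.86(z+0.8)}{z+3}\le1.\qquad\square$$

### A.5 Proof of Theorem 4

Let $z=z_\alpha$, $z'=z_{\alpha/2}$ and $\delta=1/z^2$. Then
$$\Pr(R\ge1)-\alpha=\Pr\{T_1,T_2\in(z,z']\}-\Pr\{T_1,T_2>z'\}.$$
Both events on the right have probability $\alpha^2/4$ under independence. The density of $(T_1,T_2)$ relative to independence is
$$\ell(x,y)=(1-\delta^2)^{-1/2}\exp\Big\{-\frac{\delta^2(x^2+y^2)+2\delta xy}{2(1-\delta^2)}\Big\}.$$
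Put $\ell_0=\ell(z',z')$, which tends to $e^{-1}$ as $\alpha\to0$. On the first event $\ell\ge\ell_0$. On the second, $\ell\le\ell_0e^{-\delta z'(x-z')}$. Therefore
$$\Pr(R\ge1)-\alpha\ge\frac{\alpha^2}4\,\ell_0\,(1-e^{-\delta})\,\frac{\bar\Phi(z'+1/z')}{\bar\Phi(z')}\sim\frac{\alpha^2}{4e^2z^2}. \tag{14}$$

Trimming removes a rejection only if one statistic exceeds $z'$ and the other is at most $-z-\zeta$. Given $T_1=x\in(z',2z]$, the variable $T_2$ has mean at least $-2/z$ and variance at most one. For large $z$ the probability removed is thus at most
$$\alpha\bar\Phi(z+\zeta-2/z)+2\bar\Phi(2z)\le\alpha^2e^{2-\zeta z}+2\alpha e^{-3z^2/2}.$$
This is $o(\alpha^2/z^2)$, so it is eventually smaller than the excess in (14). □

### A.6 Proof of Theorem 5

If some $H_{0k}^{NI}$ is true, then any declaration requires $T_k\ge T_k^{NI}>t_\alpha$. This has probability at most $\alpha$.

Otherwise let $I=\{k:\theta_k\le\epsilon_k\}$. If $I$ is empty, no declaration is false. For nonempty $I$, we show that any false declaration makes the step-up test reject when it is applied to $I$ alone, with the constants for $|I|$ hypotheses.

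- For Hommel's procedure, this holds by definition.
- Suppose Hochberg's procedure makes $R$ rejections, of which $i\ge1$ lie in $I$. Then $|I|-i\le m-R$. These $i$ $p$-values are therefore below $\alpha/(m-R+1)\le\alpha/(|I|-i+1)$.
- A false declaration in Step 4 means that $|I|\ge m-p+1$. For both sets of constants, the $i$th constant for $n$ hypotheses is at most the $(i+1)$th constant for $n+1$ hypotheses. Rejection on the $m-p+1$ largest $p$-values thus implies rejection on the $|I|$ largest, and hence on $I$.

Passing Step 2 gives $\min_{k\in I}T_k^S>-g$. This event and the rejection event are both increasing in the statistics, and $T_k^S\le T_k$ for $k\in I$. The error probability is therefore at most $\gamma(g)$ computed for the subvector $(T_k)_{k\in I}$, which again satisfies (1). Theorems 1–3 bound it by $\alpha$.

Step 1 gives $T_k^S>t_\alpha-c_k$, so Step 2 is redundant when every $c_k\le t_\alpha+g$.

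For the converse, take $\theta_k=\epsilon_k$ for $k=1,2$, with the correlation in Theorem 4, and let $\theta_k\to\infty$ for $k>2$. In the limit, Step 1 reduces to $\min(T_1,T_2)>-z_\alpha-\zeta$. Either procedure then rejects one of $H_{01}^S,H_{02}^S$ exactly when the Simes test of this pair rejects. The probability of such a false rejection tends to the two-endpoint value $\gamma(z_\alpha+\zeta)$, which exceeds $\alpha$. □

## References

Benjamini, Y. and Heller, R. (2008). Screening for partial conjunction hypotheses. *Biometrics* 64, 1215–1222.

Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Annals of Statistics* 29, 1165–1188.

Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR control. *Electronic Journal of Statistics* 2, 963–992.

Bloch, D. A., Lai, T. L. and Tubert-Bitter, P. (2001). One-sided tests in clinical trials with multiple endpoints. *Biometrics* 57, 1039–1047.

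Block, H. W., Savits, T. H., Wang, J. and Sarkar, S. K. (2013). The multivariate-$t$ distribution and the Simes inequality. *Statistics and Probability Letters* 83, 227–232.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae* 30, 207–216.

Brannath, W., Bretz, F., Maurer, W. and Sarkar, S. (2009). Trimmed weighted Simes' test for two one-sided hypotheses with arbitrarily correlated test statistics. *Biometrical Journal* 51, 885–898.

Chen, W., Zhao, N., Qin, G. and Chen, J. (2023). A unified approach to simultaneous testing of superiority and non-inferiority on multiple endpoints in clinical trials. arXiv:2307.00189.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields* 162, 47–70.

FDA (2022). *Multiple Endpoints in Clinical Trials: Guidance for Industry.*

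Hochberg, Y. (1988). A sharper Bonferroni procedure for multiple tests of significance. *Biometrika* 75, 800–802.

Hommel, G. (1988). A stagewise rejective multiple test procedure based on a modified Bonferroni test. *Biometrika* 75, 383–386.

Logan, B. R. and Tamhane, A. C. (2008). Superiority inferences on individual endpoints following noninferiority testing in clinical trials. *Biometrical Journal* 50, 693–703.

Lyu, C. and Wang, R. (2026). On the false discovery rate of one-sided p-values under Gaussian dependence. arXiv:2611.19589.

Perlman, M. D. and Wu, L. (2004). A note on one-sided tests with multiple endpoints. *Biometrics* 60, 276–280.

Ristl, R., Frommlet, F., Koch, A. and Posch, M. (2016). Fallback tests for co-primary endpoints. *Statistics in Medicine* 35, 2669–2686.

Röhmel, J., Gerlinger, C., Benda, N. and Läuter, J. (2006). On testing simultaneously non-inferiority in two multiple primary endpoints and superiority in at least one of them. *Biometrical Journal* 48, 916–933.

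Samuel-Cahn, E. (1996). Is the Simes improved Bonferroni procedure conservative? *Biometrika* 83, 928–933.

Sarkar, S. K. (1998). Some probability inequalities for ordered MTP$_2$ random variables: a proof of the Simes conjecture. *Annals of Statistics* 26, 494–504.

Simes, R. J. (1986). An improved Bonferroni procedure for multiple tests of significance. *Biometrika* 73, 751–754.

Sudakov, V. N. and Tsirelson, B. S. (1974). Extremal properties of half-spaces for spherically invariant measures. *Zapiski Nauchnykh Seminarov LOMI* 41, 14–24.

Tamhane, A. C. and Logan, B. R. (2004). A superiority-equivalence approach to one-sided tests on multiple endpoints in clinical trials. *Biometrika* 91, 715–727.

Wei, Z. (2026). Uniform FDR consistency of the Benjamini–Hochberg procedure under Gaussian dependence. arXiv:2611.40273.

Zhang, X. (2026). Exact Simes inequalities for two-sided Gaussian tests. arXiv:2611.02513.
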